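\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cstar}{C^\star}

\title{Sharp exact recovery of a planted community in Euclidean\\ random graphs without propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a planted community in the Geometric Hidden Community Model (GHCM), where the vertices form a labeled Poisson process and only nearby pairs are observed. Gaudio, Guan, Niu, and Wei found the exact recovery threshold of this model under a distinctness assumption. Gaudio and Guan showed that the same threshold is achievable in the two-community models that violate the assumption, which include the geometric planted dense subgraph and submatrix localization problems. Their proof labels a seed, propagates the labels through a connected graph of blocks, and invokes an earlier refinement theorem. We give a short, self-contained proof that uses no seed, blocks, connectivity, or propagation. Phase I of our linear-time algorithm thresholds a centered degree, and Phase II holds one vote with clipped likelihood ratios. The proof also strengthens the theorem: the likelihood ratio is unrestricted, dimension one is included, and almost exact recovery holds at every positive intensity.
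\end{abstract}

\section{Introduction}
\label{sec:intro}

In a hidden community problem, we observe noisy measurements on pairs of vertices and try to infer the vertex labels that produced them. A basic case has one planted set: pairs inside the set follow one distribution, and all other pairs follow a second. Bernoulli measurements give the planted dense subgraph (PDS) problem, and Gaussian measurements give submatrix localization (SL); see \cite{HWX-limits}.

Geometric versions of these problems place the vertices in space and reveal measurements only between nearby vertices. Sankararaman and Baccelli \cite{SB} introduced the Geometric Stochastic Block Model, and Gaudio, Niu, and Wei \cite{GNW} achieved its information-theoretic (IT) threshold for exact recovery. Gaudio, Guan, Niu, and Wei \cite{GGNW} extended this result to the Geometric Hidden Community Model (GHCM), under a distinctness assumption that excludes PDS and SL. Gaudio and Guan \cite{GG} then settled the excluded two-community case. More recently, Gaudio and Jin \cite{GJ} treated distance-dependent measurements under distinctness. Hoeneveld, Otto, and Sala \cite{HOS} weakened distinctness and gave an algorithm that does not partition space, although their Assumption 2 again excludes PDS and SL. The algorithms of \cite{GNW,GGNW,GG,GJ,HOS} all label a small seed, propagate its labels across space, and refine the result.

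In this paper, we reprove the theorem of \cite{GG} by showing that a planted community can be recovered without propagation. A vertex's own degree is a good first guess at its label, and one local vote corrects all the wrong guesses. Hajek, Wu, and Xu \cite[Appendix A]{HWX-KS} used this scheme for the non-geometric PDS with a large community; see also \cite{CDR} for classification by degrees. In the geometric setting each vertex sees only $O(\log n)$ others, so the wrong guesses must be rare in \emph{every} neighborhood. We obtain this from one application of Hoeffding's inequality. Our proof uses no result from the papers above.

\section{Model and Main Results}
\label{sec:main}

We begin with the two-community model and what is known about it. Throughout, $L=\log n$, and $\nu_d$ is the volume of the unit ball of $\R^d$.

\begin{definition}[Two-community GHCM \cite{GGNW}]
\label{def:ghcm}
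Fix $\lambda>0$, an integer $d\ge1$, a prior $\pi=(\pi_1,\pi_2)$, and distributions $P_{11}$, $P_{12}=P_{21}$, $P_{22}$ on $\R$. A sample $G\sim\mathrm{GHCM}(\lambda,n,\pi,P,d)$ consists of the following.
\begin{enumerate}
\item A Poisson process $V$ of intensity $\lambda$ on the $d$-dimensional torus of side $n^{1/d}$.
\item Independent labels $x^\star(u)\in\{1,2\}$ with law $\pi$, for $u\in V$.
\item An observation $Y_{uv}=Y_{vu}\sim P_{x^\star(u),x^\star(v)}$ for each \emph{visible} pair, meaning each pair of distinct vertices at toroidal distance at most $L^{1/d}$. The observations are independent given $(V,x^\star)$.
\end{enumerate}
\end{definition}

Let $N(u)$ be the set of vertices visible from $u$, and let $\cstar=\{u\in V:x^\star(u)=1\}$. We identify a labeling with its set of vertices of label $1$. An estimator $C$, computed from the locations and observations, achieves
\begin{itemize}
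\item \emph{exact recovery} if $\bP(C=\cstar)\to1$ as $n\to\infty$;
\item \emph{almost exact recovery} if $\bP(|C\triangle\cstar|\le\epsilon|V|)\to1$ for every $\epsilon>0$.
\end{itemize}
The definitions in \cite{GGNW,GG} allow the labels to be swapped when the swap preserves $\pi$ and $P$. This never happens under \eqref{eq:planted} below.

Let $p_{ij}$ be the density of $P_{ij}$ with respect to a common measure, such as counting or Lebesgue measure, against which all integrals are taken. With $\theta_i=(p_{i1},p_{i2})$, the Chernoff--Hellinger divergence \cite{AS,GGNW} is
\[
D_+(\theta_1,\theta_2)=D_+(\theta_2,\theta_1)=1-\inf_{0<t<1}\sum_{j=1}^2\pi_j\int p_{1j}^{\,t}\,p_{2j}^{1-t}.
\]
Allowing $t\in\{0,1\}$ does not change the infimum, since the sum is at most $1$ and equals $1$ at the endpoints. By \cite[Theorem 2.1]{GGNW}, exact recovery is impossible when $\lambda\nu_dD_+(\theta_1,\theta_2)<1$. We say that the model is \emph{above the IT threshold} if
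\begin{equation}
\lambda\nu_dD_+(\theta_1,\theta_2)>1. \label{eq:threshold}
\end{equation}

The matching algorithm of \cite{GGNW} requires distinctness, which for two communities says that $P_{12}$ differs from both $P_{11}$ and $P_{22}$. If all three are equal, the observations carry no information. Up to renaming the communities, the remaining case is
\begin{equation}
P_{11}\ne P_{12}=P_{22}. \label{eq:planted}
\end{equation}
This is the standing assumption of \cite{GG}, and we adopt it from now on. It covers both PDS and SL. Writing $p=p_{11}$ and $q=p_{12}=p_{22}$, we have
\begin{equation}
\lambda\nu_dD_+(\theta_1,\theta_2)=\sup_{0<t<1}\rho\,(1-\phi(t)),
\qquad\text{where }\ \rho=\pi_1\lambda\nu_d,\quad \phi(t)=\int p^tq^{1-t}. \label{eq:ch}
\end{equation}

The main theorem of Gaudio and Guan \cite[Theorem 2.1]{GG} assumes that $d\ge2$, and that either $\log(q/p)$ is bounded above or the distributions are Gaussian. It gives an efficient algorithm for exact recovery under \eqref{eq:threshold} and for almost exact recovery when $\rho>1$. Their algorithm cuts the torus into blocks, labels a seed by exhaustive search, and then explores the blocks that appear to contain many vertices of $\cstar$. Besides analyzing this adaptive exploration, the proof draws on \cite{GGNW} for the connectivity of the block graph, the correctness of the seed, the propagation error bound, the refinement theorem, and a separate treatment of Gaussians.

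We prove the following statement, which contains theirs.

\begin{theorem}
\label{thm:main}
Let $G\sim\mathrm{GHCM}(\lambda,n,\pi,P,d)$ with $d\ge1$, $\pi_1>0$, and $P_{11}\ne P_{12}=P_{22}$. Algorithm \ref{alg:full} runs in linear time. It achieves exact recovery when $\lambda\nu_dD_+(\theta_1,\theta_2)>1$, and almost exact recovery for every $\lambda>0$.
\end{theorem}

Propagation serves to make distant regions agree on which community is which. Under \eqref{eq:planted} each region can decide this by itself, because only a vertex of $\cstar$ has observations that depart from $P_{12}$. A single degree rests on about $L$ observations and is occasionally misleading. However, the degrees in a neighborhood together rest on about $L^2$ observations, which makes it very unlikely that many of them mislead at once.

\section{Exact Recovery Algorithm}
\label{sec:algo}

Algorithm \ref{alg:full} computes a rough estimate $\widehat C$ in Phase I and a corrected estimate $\widetilde C$ in Phase II. Each phase is one pass over the visible pairs. Counting a density evaluation as one operation, the runtime is therefore linear in the size of $G$, which is $O(n\log n)$ with high probability.

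\subsection{Phase I}

Let $B=\{y:p(y)>q(y)\}$ and $\tau=P_{11}(B)-P_{12}(B)$. This is the total variation distance between $P_{11}$ and $P_{12}$, so $\tau>0$. Define the \emph{centered degree}
\begin{equation}
S(u)=\sum_{v\in N(u)}g(Y_{uv}),\qquad\text{where }\ g(y)=\mathbf 1\{y\in B\}-P_{12}(B). \label{eq:S}
\end{equation}
In PDS, this is the degree of $u$ minus the value expected of a vertex outside $\cstar$ with the same neighborhood. The function $g$ has mean $\tau$ under $P_{11}$ and mean $0$ under $P_{12}$. Hence
\begin{equation}
m(u):=\E[S(u)\mid V,x^\star]=
\begin{cases}
\tau\,|N(u)\cap\cstar| & \text{if } u\in\cstar,\\
0 & \text{if } u\notin\cstar.
\end{cases} \label{eq:mean}
\end{equation}
For a typical $u\in\cstar$ the mean is of order $L$, while fluctuations are of order $L^{1/2}$. Phase I uses a cutoff between these scales and sets $\widehat C=\{u:S(u)>L^{3/4}\}$.

\begin{theorem}
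\label{thm:almost}
If $\pi_1>0$, then $\widehat C$ achieves almost exact recovery.
\end{theorem}

For exact recovery, we use a bound that holds in all neighborhoods simultaneously.

\begin{proposition}
\label{prop:local}
Let $\Delta=(2\lambda\nu_d+2)L$. With high probability, every $u\in V$ satisfies
\[
\sum_{v\in N(u)}|S(v)-m(v)|\le2\Delta^{3/2}.
\]
\end{proposition}

\subsection{Phase II}

Clip the likelihood ratio to $[1/L,L]$, and define the \emph{vote} of a set $C\subset V$ on a vertex $u$ by
\begin{equation}
T(u,C)=\sum_{v\in N(u)\cap C}f(Y_{uv}),\qquad\text{where }\
f(y)=\log\min\Big\{L,\ \max\Big\{\frac1L,\ \frac{p(y)}{q(y)}\Big\}\Big\}. \label{eq:T}
\end{equation}
Here $n\ge3$, $a/0=\infty$ for $a>0$, and $0/0=1$. Phase II sets $\widetilde C=\{u:T(u,\widehat C)>0\}$. Clipping is Huber's device for making a likelihood ratio test robust \cite{Huber}. It gives $|f|\le\log L$, which limits the influence of a mislabeled neighbor whatever the distributions are.

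As in \cite{GNW,GGNW}, we compare this vote with the genie-aided vote $T(u,\cstar)$, and show that the latter is correct with room to spare.

\begin{proposition}
\label{prop:margin}
Under \eqref{eq:threshold}, there is a constant $\epsilon>0$ such that, with high probability,
\[
T(u,\cstar)>\epsilon L\ \text{ for all }u\in\cstar
\qquad\text{and}\qquad
T(u,\cstar)<-\epsilon L\ \text{ for all }u\in V\setminus\cstar.
\]
\end{proposition}

Section \ref{sec:proof} proves these three statements and deduces Theorem \ref{thm:main}.

\begin{algorithm}[ht]
\caption{Recovery of a planted community in the GHCM}
\label{alg:full}
\begin{algorithmic}[1]
\Require $G\sim\mathrm{GHCM}(\lambda,n,\pi,P,d)$ satisfying \eqref{eq:planted}.
\Ensure An estimate of $\cstar$.
\State \textbf{Phase I:} Set $\widehat C=\{u\in V:S(u)>(\log n)^{3/4}\}$, with $S$ as in \eqref{eq:S}.
\State \textbf{Phase II:} Set $\widetilde C=\{u\in V:T(u,\widehat C)>0\}$, with $T$ as in \eqref{eq:T}.
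\State Return $\widetilde C$ if \eqref{eq:threshold} holds, and $\widehat C$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Proof of Almost Exact and Exact Recovery}
\label{sec:proof}

We take $n$ large, so that in particular a ball of radius $L^{1/d}$ in the torus has volume $\nu_dL$. We use three textbook facts.

\begin{enumerate}
\item[(F1)] \emph{Mecke's formula} \cite[Theorem 4.1]{LP}. Let $\bP_i$ be the law of the model with an extra vertex $o$ of label $i$ at the origin. The expected number of vertices of $G$ with a given translation-invariant property is $\lambda n\sum_i\pi_i\bP_i(o\text{ has the property})$. Under $\bP_i$, the count $|N(o)|$ is Poisson with mean $\lambda\nu_dL$, and the labels in $N(o)$ are independent with law $\pi$. In particular, $|N(o)\cap\cstar|$ is Poisson with mean $\rho L$.

\item[(F2)] \emph{Poisson sums.} Let $X$ be the sum of $K$ independent copies of a bounded variable $\xi$, where $K$ is an independent Poisson variable of mean $a$. Then $\E X=a\E\xi$, $\operatorname{Var}X=a\E\xi^2$, and $\E e^{X}=\exp(a(\E e^{\xi}-1))$.

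\item[(F3)] \emph{Hoeffding's inequality} \cite[Theorem 2]{Hoeffding}. Let $X$ be a sum of at most $k$ independent centered variables, each confined to an interval of length $2$. Then $\bP(X\ge z)\le e^{-z^2/(2k)}$ for $z>0$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:almost}}

\begin{proof}
By (F2), $S(o)$ has mean $\tau\rho L\ge2L^{3/4}$ under $\bP_1$ and mean $0$ under $\bP_2$. Since $|g|\le1$, its variance is at most $\lambda\nu_dL$ in both cases. If Phase I mislabels $o$, then $S(o)$ is at least $L^{3/4}$ away from its mean. By Chebyshev's inequality, this has probability at most $\lambda\nu_dL^{-1/2}$. Thus (F1) gives $\E|\widehat C\triangle\cstar|=O(nL^{-1/2})=o(n)$. Since $|V|\ge\lambda n/2$ with high probability, Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}

\begin{proof}
We take a union bound over signs, as in the standard estimate for the cut norm of a random matrix. First, Markov's inequality and (F2) with $\xi=1$ give
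\[
\bP_i(|N(o)|>\Delta)\le\exp\big((e-1)\lambda\nu_dL-\Delta\big)\le n^{-2}.
\]
By (F1), all neighborhoods have size at most $\Delta$, except with probability at most $\lambda/n$. Condition on any $(V,x^\star)$ for which this size bound holds.

Fix $u\in V$. Choose signs $s_v\in\{-1,1\}$ for $v\in N(u)$, and put $s_v=0$ for all other $v$. Collecting the terms that involve each observation,
\[
\sum_{v\in N(u)}s_v\big(S(v)-m(v)\big)
=\sum_{\{v,w\}\text{ visible}}(s_v+s_w)\Big(g(Y_{vw})-\E[g(Y_{vw})\mid V,x^\star]\Big).
\]
The terms on the right are independent and centered. Each lies in an interval of length $2$, because $g$ takes values in an interval of length $1$. Only pairs that meet $N(u)$ contribute, and there are at most $\Delta^2$ of them. By (F3), the sum exceeds $2\Delta^{3/2}$ with probability at most $e^{-2\Delta}$.

The maximum of the left side over the at most $2^\Delta$ choices of signs is $\sum_{v\in N(u)}|S(v)-m(v)|$. So the claim fails at $u$ with conditional probability at most $2^\Delta e^{-2\Delta}\le e^{-\Delta}\le n^{-2}$. Summing over $u$ and removing the conditioning, the total failure probability is at most $\lambda/n+n^{-2}\,\E|V|=2\lambda/n$.
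\end{proof}

\subsection{Proof of Proposition \ref{prop:margin}}

\begin{proof}
By \eqref{eq:threshold} and \eqref{eq:ch}, there are constants $t\in(0,1)$ and $\epsilon>0$ with $\rho(1-\phi(t))=1+2\epsilon$. Since $e^{f}\le\max\{p/q,1/L\}$ and $e^{-f}\le\max\{q/p,1/L\}$, we have
\[
\int e^{tf}q\le\phi(t)+L^{-t}
\qquad\text{and}\qquad
\int e^{-(1-t)f}p\le\phi(t)+L^{-(1-t)}.
\]
The vote $T(o,\cstar)$ is a sum of $\mathrm{Poisson}(\rho L)$ independent copies of $f(Y)$, where $Y$ has density $p$ under $\bP_1$ and density $q$ under $\bP_2$. Markov's inequality and (F2) give
\begin{align*}
\bP_2\big(T(o,\cstar)\ge-\epsilon L\big)
&\le e^{t\epsilon L}\exp\Big(\rho L\big(\phi(t)+L^{-t}-1\big)\Big)\le n^{-1-\epsilon+o(1)},\\
\bP_1\big(T(o,\cstar)\le\epsilon L\big)
&\le e^{(1-t)\epsilon L}\exp\Big(\rho L\big(\phi(t)+L^{-(1-t)}-1\big)\Big)\le n^{-1-\epsilon+o(1)}.
\end{align*}
By (F1), the expected number of vertices that violate the claim is at most $n^{-\epsilon+o(1)}$, which tends to $0$.
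\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If \eqref{eq:threshold} fails, the algorithm returns $\widehat C$ and Theorem \ref{thm:almost} applies. Suppose that \eqref{eq:threshold} holds. The conclusions of Propositions \ref{prop:local} and \ref{prop:margin} then hold together with high probability, and we show that for large $n$ they force $\widetilde C=\cstar$. This deduction is deterministic, so it does not matter that the two phases use the same observations.

Every $v\in\cstar$ satisfies $\epsilon L<T(v,\cstar)\le|N(v)\cap\cstar|\log L$. By \eqref{eq:mean},
\[
m(v)\ge\frac{\tau\epsilon L}{\log L}\ge2L^{3/4}\ \text{ for }v\in\cstar,
\qquad\text{while}\qquad m(v)=0\ \text{ for }v\notin\cstar.
\]
Hence every vertex $v$ mislabeled in Phase I has $|S(v)-m(v)|\ge L^{3/4}$. By Proposition \ref{prop:local}, each neighborhood contains at most $2\Delta^{3/2}/L^{3/4}=O(L^{3/4})$ such vertices. Each of them changes a vote by at most $\log L$. Therefore, uniformly over $u\in V$,
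\[
\big|T(u,\widehat C)-T(u,\cstar)\big|=O(L^{3/4}\log L)<\epsilon L.
\]
By Proposition \ref{prop:margin}, $T(u,\widehat C)$ is positive for $u\in\cstar$ and negative for $u\notin\cstar$. That is, $\widetilde C=\cstar$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A degree test followed by one clipped vote recovers a planted community in the GHCM down to the IT threshold. This gives a short proof of the theorem of \cite{GG}, without its restrictions on the likelihood ratio, on the dimension, and on the intensity needed for almost exact recovery. The algorithm is also local: the label it assigns to a vertex depends only on observations within two steps of that vertex.

The argument relies on the asymmetry in \eqref{eq:planted}. In symmetric models, such as the one in \cite{GNW}, degrees say nothing about labels, and distant regions must still be coordinated. It is natural to ask which models with three or more communities admit a local Phase I. Another question, raised in \cite{HOS}, is whether the bounded likelihood ratio assumption can be dropped in general. Clipping does this under \eqref{eq:planted} and may be useful beyond it.

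\end{document}
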